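\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CD}{\mathbf{CD}}

\begin{document}

\begin{frontmatter}

\title{Dafermos's Problem at All Demands Is Undecidable in Multicommodity Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1968, Dafermos asked which cost functions make the user equilibrium of a given network a system optimum. Monomials of a common degree do so on every network, and the costs $\ell(x/p_1),\dots,\ell(x/p_m)$ do so on parallel networks, in both cases at every demand. We show that this all-demand problem has no algorithmic solution in general. Our networks are acyclic, have prescribed origin--destination pairs, and allow all paths. They may contain designated arcs of zero cost. All other costs are convex, strictly increasing, continuously differentiable, and zero at zero load. First, from any integer polynomial we construct a network on which Dafermos's problem has a solution with some cost not of the form $ax^k$ if and only if the polynomial has a rational zero. By the recent negative solution of Hilbert's tenth problem over $\mathbb{Q}$, \textit{the existence of a non-monomial solution is undecidable}. Second, let $\ell(x)=\sqrt{1+x^2}-1$. For every recursively enumerable set $S$ of positive integers we construct a network in which the costs $\ell(x)$ and $\ell(x/p)$ on two given links extend to a solution if and only if $\log_2p\in S$. Thus \textit{on one fixed network it is undecidable whether two given costs belong to a solution}. This second result needs only Matiyasevich's theorem.
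\end{abstract}

\begin{highlights}
\item We study Dafermos's problem at all demands, for convex costs on acyclic multicommodity networks with zero-cost connectors;
\item Hilbert's tenth problem over $\mathbb{Q}$ reduces to the existence of a non-monomial solution;
\item For suitable $\ell$, the admissible logarithmic capacity ratios in the family $\ell(x/p_k)$ can form any recursively enumerable set of positive integers;
\item The main tool is a system of gates that lets at most one commodity of a group pass at equilibrium.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A signal passes from one neuron to the next across many synapses at once, and a synapse exposed to a toxic peptide may deteriorate as the exposure grows. Bagdasaryan, Kalampakas, and Saburov (see \cite{BKS}) model this as congestion in a parallel network. They compare the distribution that equalizes the damage with the distribution that minimizes the total damage. The ratio of the two totals is their \textit{price of cognition}, known in transportation networks as the \textit{price of anarchy} (see \cite{KP}). Their dynamics take place on networks with damage functions $\ell(x/p_1),\dots,\ell(x/p_m)$, where this ratio equals $1$ whatever the shape $\ell$ and the capacities $p_k$.

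A nervous system, like a road system, has many sources and many targets. One would therefore like to know, for an arbitrary network, \textit{which cost functions make the ratio equal to $1$}. This is the problem posed by Dafermos (see \cite{Daf,DS} and the account in \cite{BKS}). She observed that monomials of a common degree always work, and the parallel case shows that there can be many other solutions. A general answer should at least tell us whether a given network has a non-monomial solution, and whether given costs on a few links are part of a solution.

In this paper, we prove that \textit{both questions are undecidable}. We require the ratio to be $1$ at all demands, and we allow networks with prescribed origin--destination pairs and some arcs of zero cost. In such networks, the coincidence of equilibrium and optimum can impose a system of functional equations on the costs, and these equations can express arithmetic. For instance, there is a network on which $\sqrt{1+x^2}-1$ and $\sqrt{1+(x/p)^2}-1$, placed on two given links, are part of a solution exactly when $\log_2p$ is a prime number.

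\section{Dafermos's Problem and Wardrop Optimal Networks}\label{sec2}

A \textit{network} is a finite acyclic directed graph with a finite list of origin--destination \textit{pairs}, each joined by at least one path. Every arc is designated as a \textit{link} or a \textit{connector}. Connectors have zero cost, like the middle arc of Braess's network. Each link $e$ has a cost $\ell_e$ from the class used in \cite{BKS}:
$$
\C=\{\ell:[0,\infty)\to[0,\infty)\ \text{convex, strictly increasing, } C^1,\ \ell(0)=0\}.
$$
We call $\mathbf{L}=(\ell_e)$ a \textit{cost vector}. A \textit{monomial} is a function $ax^k$ with $a>0$ and real $k\geq1$, and $\R x^k$ is the set of real multiples of $x^k$. We write $f\sim g$ if $f(x)=g(rx)$ for some $r>0$, and $\N=\{1,2,\dots\}$.

A \textit{demand} $\mathbf{d}$ assigns a nonnegative amount to each pair. A \textit{flow} $\mathbf{f}$ distributes these amounts over the directed paths of the pairs, and it induces link loads $x_e$. A path is \textit{used} if it carries positive flow. Following Wardrop (see \cite{War}), a flow is an \textit{equilibrium} if every used path is a cheapest path of its pair. It is \textit{optimal} if it minimizes the total cost, or cumulative damage, $\CD$ among flows with the same demand. We set
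$$
\CD(\mathbf{f})=\sum_e x_e\ell_e(x_e),\qquad \Psi(\mathbf{f})=\sum_e\int_0^{x_e}\ell_e(y)\,dy .
$$

We use the following standard facts (see \cite{BMW,DS,Hall}). The equilibria are the minimizers of $\Psi$. The optimal flows are the equilibria for the \textit{marginal costs} $\hat\ell_e(x)=\ell_e(x)+x\ell_e'(x)$. Both $\Psi$ and $\CD$ are strictly convex in the link loads, so the equilibrium loads and the optimal loads are unique. They depend continuously on the demand.

\begin{definition}[Wardrop Optimal Cost Vector]
A cost vector is \textit{Wardrop optimal} if, at every demand, every equilibrium is optimal. It is \textit{non-monomial} if the cost of at least one link is not a monomial.
\end{definition}

The name comes from \cite{BKS2}, where it refers to a given flow. The all-demand property used here is called \textit{well designed} by Wu, M\"ohring, Chen, and Xu (see \cite{WMCX}). Dafermos's monomials and the parallel family $\ell(x/p_k)$ both have it. At one fixed demand, the property involves only the values and slopes of the costs at the equilibrium loads, and we make no claim about that version.

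Parallel networks are treated in \cite{BKS,BKS2} and the references therein, and, for costs that are homogeneous up to a constant, by Pellizzari and Sorato (see \cite{PS}). For general networks, much of the literature gives worst-case bounds (see \cite{Rou03}) or conditions under which the price of anarchy tends to $1$ in light or heavy traffic (see \cite{CCMS,WMCX}). Several problems of network design for selfish users are NP-hard (see \cite{Rou06,GHK}). We know of no earlier undecidability result for Wardrop equilibria.

With a single pair, every shape $\ell\in\C$ gives a solution. Indeed, take an equilibrium of unit demand for any cost vector, with loads $q_e$ and link costs $a_e$, and give each loaded link the new cost $a_e\ell(x/q_e)$. At $s$ times this flow, the cost and the marginal cost of each path are its old cost multiplied by $\ell(s)$ and by $\hat\ell(s)$, respectively. Hence the new cost vector is Wardrop optimal. It is the interaction of several pairs that can rule out non-monomial solutions.

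\section{Undecidability in Multicommodity Networks}

The following two theorems are our main results. In the first, the input is a network alone and no cost is prescribed.

\begin{theorem}\label{thm1}
From a polynomial $Q$ with integer coefficients, in any number of variables, one can compute a network for which the following statements are equivalent:
\begin{description}
\item[$(i)$] The network has a non-monomial Wardrop optimal cost vector;
\item[$(ii)$] The polynomial $Q$ has a rational zero.
\end{description}
\end{theorem}

No algorithm decides whether an integer polynomial has a rational zero. This was proved in a recent preprint of OpenAI \cite{OAI}, and it also follows from the Diophantine definition of $\Z$ in $\mathbb{Q}$ in the preprint of Bhargava and Burungale \cite{BB}. Consequently, \textit{no algorithm decides whether a network has a non-monomial Wardrop optimal cost vector}. We use these preprints nowhere else.

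The second theorem places the family $\ell(x/p_k)$ inside a larger network.

\begin{theorem}\label{thm2}
Let $\ell\in\C$ have a Lipschitz derivative with $\ell'(0)=0$, and let $\rho\geq2$ be an integer. Assume that
\begin{equation}\label{hyp}
\int_0^\infty x\,\ell''(x)\,dx<\infty,\qquad \int_0^\infty x^{1+2\pi\mathrm{i}/\log\rho}\,\ell''(x)\,dx\neq0 .
\end{equation}
For every recursively enumerable set $S\subseteq\N^m$ there is a network, with distinguished links $e_0,\dots,e_m$, such that for all $p_0,\dots,p_m>0$ the following statements are equivalent:
\begin{description}
\item[$(i)$] Some Wardrop optimal cost vector has $\ell_{e_j}(x)=\ell(x/p_j)$ for $0\leq j\leq m$;
\item[$(ii)$] One has $\left(\log_\rho(p_1/p_0),\dots,\log_\rho(p_m/p_0)\right)\in S$.
\end{description}
In particular, there is a fixed network with $m=1$ on which $(i)$ is undecidable for integers $p_0,p_1$.
\end{theorem}

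The first condition in \eqref{hyp} says that the graph of $\ell$ has an asymptote. By dominated convergence, it implies the second for all large $\rho$. For $\ell(x)=\sqrt{1+x^2}-1$ every $\rho$ works, because for real $\omega$
$$
\int_0^\infty x^{1+\mathrm{i}\omega}(1+x^2)^{-3/2}\,dx=\pi^{-1/2}\,\Gamma\!\left(1+\tfrac{\mathrm{i}\omega}{2}\right)\Gamma\!\left(\tfrac12-\tfrac{\mathrm{i}\omega}{2}\right)\neq0 .
$$

Some ingredients of the proofs come from elsewhere. Theorem~\ref{thm1} detects rational numbers through the Choquet--Deny theorem \cite{CD}. Its non-monomial costs are log-periodic functions of the kind used in \cite{CCMS} to build a network that is inefficient at every demand. Theorem~\ref{thm2} recovers an integer $n$ as the value of $(1-Z^n)/(1-Z)$ at $Z=1$. This type of encoding is familiar from Diophantine problems over polynomial rings (see \cite{Den}), and linear equations over such rings with positivity or monomial constraints are known to be undecidable (see \cite{Nar,Dong}). Our main task is to make Wardrop optimality enforce such constraints.

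\subsection{Scaling of Equilibria}

\begin{proposition}\label{scaling}
Suppose that equilibria are optimal at the demands $s\mathbf{d}$ for all $s>0$. If $\mathbf{f}$ is an equilibrium at $\mathbf{d}$, then $s\mathbf{f}$ is an equilibrium at $s\mathbf{d}$ for all $s>0$.
\end{proposition}

\begin{proof}
Let $\mathbf{f}_s$ be an equilibrium at $s\mathbf{d}$ and let $V(s)=\Psi(\mathbf{f}_s)$. The function $V$ is convex and tends to $0$ as $s\to0$. We have $V(\sigma)\leq\Psi(\sigma\mathbf{f}_s/s)$, with equality at $\sigma=s$. Hence $V$ is differentiable, and its derivative $V'(s)=\CD(\mathbf{f}_s)/s$ is continuous (compare \cite[Proposition 3.1]{CDS}). Therefore
$$
\int_0^1\CD(\mathbf{f}_s)\,\frac{ds}{s}=V(1)=\Psi(\mathbf{f})=\int_0^1\CD(s\mathbf{f})\,\frac{ds}{s}.
$$
Since $\mathbf{f}_s$ is optimal, $\CD(\mathbf{f}_s)\leq\CD(s\mathbf{f})$, so equality holds for all $0<s\leq1$. Then $s\mathbf{f}$ is optimal, has the same loads as $\mathbf{f}_s$, and is an equilibrium. For $s>1$, the same argument shows that $\mathbf{f}_s/s$ is an equilibrium at $\mathbf{d}$, so again $s\mathbf{f}$ has the loads of $\mathbf{f}_s$.
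\end{proof}

We also need an elementary fact. For $\lambda\in\C$, $k\geq1$, and positive $\theta\neq1$,
\begin{equation}\label{tele}
\lambda(x)-\lambda(\theta x)\in\R x^k\quad\Longrightarrow\quad\lambda\in\R x^k .
\end{equation}
Indeed, we may assume $\theta<1$, and then $\lambda(x)=\sum_{j\geq0}\left(\lambda(\theta^jx)-\lambda(\theta^{j+1}x)\right)$.

\subsection{Gates}

We want to impose many separate conditions on the same links. All demands may be positive at once, so we must keep the corresponding pairs from interfering. We let them inhibit one another.

From now on every link has its own two end nodes, and $e\to e'$ denotes a connector from the head of $e$ to the tail of $e'$. A \textit{core} is a network in which every pair also has its own two nodes, and every connector leads from an origin to a link, from a link to a link, or from a link to a destination.

\begin{definition}[Tests and Selective Flows]
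Let $H$ be a core with disjoint \textit{groups} of pairs $\T_0,\dots,\T_\nu$, each containing at least three pairs. The pairs in these groups are \textit{tests}, and the other pairs are \textit{free}. A test with positive demand is \textit{active}. A flow in $H$ is \textit{selective} if each group has at most one active test.
\end{definition}

The \textit{gated network} $G$ is obtained from $H$ by treating each group separately, as follows. Let its tests be $(o_i,z_i)$ for $1\leq i\leq N$. Add new links $g_0$ and $g_{ij}$ for $i\neq j$, called \textit{gates}, and replace each pair $(o_i,z_i)$ by $(o_i',z_i)$ with a new origin $o_i'$. Add the connectors occurring in the following paths, where the symbol $g_{ii}$ is skipped:
\begin{align*}
\text{the \textit{entrance}:}&\quad o_i'\to g_{i1}\to\dots\to g_{iN}\to o_i,\\
\text{the \textit{exit} $j\neq i$:}&\quad o_i'\to g_{i1}\to\dots\to g_{i,j-1}\to g_{ji}\to z_i,\\
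\text{the \textit{bypass}:}&\quad o_i'\to g_0\to z_i.
\end{align*}
Finally, make the tail and the head of each $g_{ij}$ a new pair. The only path of this pair is $g_{ij}$, so it can put any extra load on that gate. The network $G$ is acyclic, because $i+j$ increases along every connector between gates.

A \textit{test path} of $i$ is its entrance followed by a path from $o_i$ to $z_i$ in $H$. Consider a path from $o_i'$ to $z_i$ that is not a test path, an exit, or the bypass. It first leaves the entrance at some gate $g_{ji}$, so it contains all links of the exit $j$ and at least one more link. Such a path is never used at equilibrium, and its cost and marginal cost are at least those of the exit. We may therefore ignore these paths.

\begin{proposition}\label{gates}
A cost vector on $H$ extends to a Wardrop optimal cost vector on $G$ if and only if there are numbers $k_0,\dots,k_\nu\geq1$ such that every selective equilibrium $\mathbf{h}$ of $H$, with loads $x_e$, has the following properties:
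\begin{description}
\item[$(i)$] The flow $\mathbf{h}$ is optimal in $H$;
\item[$(ii)$] If $P$ is a used path of a test in $\T_\alpha$, then
$$\sum_{e\in P}\ell_e(sx_e)=s^{k_\alpha}\sum_{e\in P}\ell_e(x_e)\qquad\text{for all } s>0.$$
\end{description}
Moreover, in every Wardrop optimal cost vector on $G$, all gates have monomial costs.
\end{proposition}

\begin{proof}
\textit{Necessity.} Take a Wardrop optimal cost vector on $G$ and a selective equilibrium $\mathbf{h}$ of $H$. We extend $\mathbf{h}$ to $G$. Let $i$ be an active test, with demand $\delta$ and a used path $P$. Send its flow through its entrance. Add extra load so that the gates $g_{ij}$ carry arbitrarily chosen loads $y_j\geq\delta$. Let the pair $i$ also send through the bypass the amount $y_0>0$ defined by
\begin{equation}\label{bal}
\ell_{g_0}(y_0)=\sum_{j\neq i}\ell_{g_{ij}}(y_j)+\sum_{e\in P}\ell_e(x_e).
\end{equation}
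Load the gates $g_{ji}$ until each costs more than $\ell_{g_0}(y_0)$. Doing this for every active test gives an equilibrium $\mathbf{f}$ of $G$. It is optimal, so it is an equilibrium for the marginal costs. The same then holds for $\mathbf{h}$, which proves $(i)$.

It also follows that \eqref{bal} remains true with every cost replaced by its marginal cost. Take $\mathbf{h}$ in which only the test $i$ has positive demand, and let $\delta\to0$ with the $y_j$, $j\neq i$, fixed. For the continuous functions $\varphi_g=\hat\ell_g\circ\ell_g^{-1}$, which vanish at $0$, we obtain
$$
\varphi_{g_0}\Big(\sum_{j\neq i}u_j\Big)=\sum_{j\neq i}\varphi_{g_{ij}}(u_j)
$$
for all $u_j>0$, and hence for all $u_j\geq0$. Thus $\varphi_{g_{ij}}=\varphi_{g_0}$. Since $N\geq3$, this function is additive, so it equals $(k+1)u$ for some $k$. As $i$ was arbitrary, every gate of the group satisfies $x\ell_g'=k\ell_g$. Its cost is therefore a monomial of degree $k$, and $k\geq1$ by convexity.

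Now return to an arbitrary $\mathbf{h}$. By Proposition~\ref{scaling}, $s\mathbf{f}$ is an equilibrium, so \eqref{bal} still holds when all loads are multiplied by $s$. This proves $(ii)$.

\textit{Sufficiency.} Give the gates of $\T_\alpha$ the cost $x^{k_\alpha}$, and let $\mathbf{f}$ be an equilibrium of $G$. If a test path of $i$ is used, then its part in $H$ has positive cost, and comparison with the exit $j$ gives
\begin{equation}\label{win}
x_{g_{ij}}<x_{g_{ji}}\qquad\text{for all } j\neq i .
\end{equation}
This cannot hold for two tests of one group. Hence the restriction $\mathbf{h}$ of $\mathbf{f}$ to $H$ is a selective equilibrium.

We check that $\mathbf{f}$ is an equilibrium for the marginal costs. For the free pairs this is $(i)$, and for the pairs with one path there is nothing to check. Consider a pair $i$ in a group of degree $k$. The marginal cost of its bypass, of each exit, and of its entrance is $k+1$ times the cost.

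Suppose first that no other test of the group is active in $\mathbf{h}$. We claim that the least marginal cost of a path from $o_i$ to $z_i$ is $k+1$ times the least cost. If $i$ is active, then its used paths attain both minima by $(i)$, and the claim follows by differentiating $(ii)$ at $s=1$. If $i$ is not active, give it a small demand in $H$ and let this demand tend to $0$. The demands stay selective, so the claim follows from the continuity of the loads.

Suppose next that another test $j$ is active. Then $x_{g_{ji}}<x_{g_{ij}}$ by \eqref{win}. The test paths of $i$ are unused, and their marginal costs exceed that of the exit $j$.

In both cases, every path of the pair has marginal cost at least $k+1$ times the least cost of the pair, with equality on the used paths. Hence $\mathbf{f}$ is optimal.
\end{proof}

\subsection{Functional Equations for Costs}

A \textit{row} is a sequence of links $e\to e'\to\cdots$, and different rows are disjoint. A \textit{segment} $A$ is a nonempty set of consecutive links of a row. We put $\ell_A=\sum_{e\in A}\ell_e$.

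Let $A_1,\dots,A_m$ be segments of distinct rows, and let $c$ be an \textit{end link}, that is, a link outside the rows which leads only to destinations. The test $[A_1,\dots,A_m;c]$ has a new origin $o$, a new destination $z$, and the connectors $o\to A_j\to c\to z$. We always arrange that each row has at most one connector into any given end link. The test then has exactly these $m$ paths.

\begin{proposition}\label{single}
The equilibria in which only $[A_1,\dots,A_m;c]$ has positive demand satisfy $(i)$ and $(ii)$ of Proposition~\ref{gates} with degree $k$ if and only if
\begin{equation}\label{par}
\ell_{A_j}(x)=\lambda(x/p_j)\quad(1\leq j\leq m),\qquad \lambda+\ell_c\in\R x^k
\end{equation}
for some $\lambda\in\C$ and positive $p_1,\dots,p_m$ with sum $1$.
\end{proposition}

\begin{proof}
An unused segment costs nothing, so all $m$ paths are used. If $(i)$ holds, then by Proposition~\ref{scaling} they carry fixed fractions $p_j$ of the demand $\delta$. Hence $\ell_{A_j}(p_j\delta)=\lambda(\delta)$ does not depend on $j$, and $(ii)$ gives $\lambda+\ell_c\in\R x^k$. Conversely, under \eqref{par} the split $p_j\delta$ gives every segment the cost $\lambda(\delta)$ and the marginal cost $\hat\lambda(\delta)$. Both properties follow.
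\end{proof}

Thus each test contains a parallel network of the type studied in \cite{BKS}. By sharing links among tests, we can impose equations on the costs. Fix an integer $\rho\geq2$ and write $(Z^tf)(x)=f(\rho^{-t}x)$ for real $t$, with $Z=Z^1$.

\begin{proposition}\label{equations}
Let $\Sigma$ be a finite system of relations of the forms
$$
f=g+h,\qquad f=Zg,\qquad f\sim g
$$
among unknowns $f_0,\dots,f_n\in\C$. There is a network with distinguished links $e_0,\dots,e_n$ for which the following statements hold:
\begin{description}
\item[$(i)$] If a cost vector is Wardrop optimal and $\ell_{e_0}$ is not a monomial, then $(\ell_{e_0},\dots,\ell_{e_n})$ solves $\Sigma$;
\item[$(ii)$] Every solution of $\Sigma$ whose members have Lipschitz derivatives vanishing at $0$ extends from these links to a Wardrop optimal cost vector.
\end{description}
\end{proposition}

\begin{proof}
We build a core in which all pairs form one group, and we take its gated network. We prove $(i)$ during the construction. Let $k$ be the degree from Proposition~\ref{gates} and put $f_i=\ell_{e_i}$. Write $f\doteq g$ if $f=g$ or if both functions lie in $\R x^k$.

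Let $A_1,\dots,A_m,B$ be segments of distinct rows. To \textit{compare} $(A_1,\dots,A_m)$ with $B$ means to add two new end links $c,c'$ and the tests
$$
[A_1,\dots,A_m;c],\qquad[B;c],\qquad[A_1,B;c'].
$$
Let $\lambda$ be the function in \eqref{par} for the first test. The first two tests give $\lambda-\ell_B\in\R x^k$, and the third gives $\lambda\sim\ell_B$. By \eqref{tele}, $\lambda\doteq\ell_B$. For $m=1$ this reads $\ell_{A_1}\doteq\ell_B$.

Certain links will be called \textit{anchors}. For each $i$, create a row consisting of an anchor and $e_i$. Create one more row with a single link $e_*$, and compare $e_*$ with $e_0$ and with every anchor, including those added below. Since $f_0$ is not a monomial, $e_*$ and all anchors have the cost $f_0$.

Suppose that segments $A$ and $B$ of distinct rows are each adjacent to an anchor. Compare $A$ with $B$, and compare them again with their anchors included. Then $\ell_A\doteq\ell_B$ and $\ell_A+f_0\doteq\ell_B+f_0$. The functions $\ell_A$ and $\ell_A+f_0$ cannot both lie in $\R x^k$, so $\ell_A=\ell_B$. We can thus \textit{force equality} of such segments.

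For a relation $f=g+h$, create a row (anchor, $u$, $v$, anchor), and force $\ell_u=g$, $\ell_v=h$, and $\ell_u+\ell_v=f$. For a relation $f_i\sim f_j$ with $i\neq j$, add a test $[e_i,e_j;c]$ with a new end link.

To obtain $f\doteq Zg$, create $\rho$ rows (anchor, $u_j$), force $\ell_{u_j}=g$, and compare $(u_1,\dots,u_\rho)$ with the link of $f$. Here all fractions in \eqref{par} equal $1/\rho$, so $\lambda=Zg$. To obtain $f=Zg$, introduce a new unknown $h$ and impose
$$
h\doteq Zf_0,\qquad f\doteq Zg,\qquad f+h\doteq Z(g+f_0),
$$
with further unknowns for the two sums. The first relation is an equality, and so is at least one of the other two. Hence $f=Zg$. This proves $(i)$.

For $(ii)$, give every link of a row its intended cost. In each test, the segments then have the form $\lambda(x/p_j)$, where $\lambda'$ is Lipschitz and $\lambda'(0)=0$. Two tests with a common end link have the same $\lambda$. Give the end link the cost $Mx^2-\lambda(x)$, which lies in $\C$ for large $M$. Propositions~\ref{single} and~\ref{gates} now apply with $k=2$.
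\end{proof}

\subsection{Coupling Groups of Different Degrees}

In Theorem~\ref{thm1} no cost is prescribed, so there is no known function with which to compute. We compute instead with the unknown degrees of several groups. Free pairs will carry the capacity ratios from one group to another.

\begin{proposition}\label{coupling}
Let $1\leq m\leq n$ and $\nu\geq1$. Let $\Sigma$ be a finite system in real unknowns $t_0,\dots,t_n$ and $k_1,\dots,k_\nu\geq1$, in which every $k_\alpha$ occurs, with equations of the forms
\begin{equation}\label{forms}
t_l=t_i+t_j,\qquad \mathrm{e}^{k_\alpha t_l}=\mathrm{e}^{k_\alpha t_i}+\mathrm{e}^{k_\alpha t_j}.
\end{equation}
One can compute a network for which the following statements hold:
\begin{description}
\item[$(i)$] If it has a non-monomial Wardrop optimal cost vector, then $\Sigma$ has a solution with $t_1-t_0,\dots,t_m-t_0\in\tau\Z$ for some $\tau>0$;
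\item[$(ii)$] If $\Sigma$ has a solution in which $t_0,\dots,t_m$ and $\frac12\log\sum_{i=0}^m\mathrm{e}^{2t_i}$ all lie in $\tau\Z$ for some $\tau>0$, then it has a non-monomial Wardrop optimal cost vector.
\end{description}
\end{proposition}

\begin{proof}
\textit{The network.} Take a row $R=(e_0\to\dots\to e_m)$, one-link rows $e_{m+1},\dots,e_n,e_*$, and end links $c_0,\dots,c_n,c$. Put the tests $[e_i,e_*;c_i]$ for $0\leq i\leq n$ and the test $[R,e_*;c]$ into the group $\T_0$.

For each equation of $\Sigma$ create three new links $u,v,w$ and three \textit{couplings}, described below. A coupling $(A,B;i)$ is meant to enforce
\begin{equation}\label{couple}
\ell_A(x)=\ell_B(\mathrm{e}^{t_i}x).
\end{equation}
For an equation of the first form, $u,v,w$ are three rows, the couplings are $(u,v;i)$, $(v,w;j)$, $(u,w;l)$, and we set $\alpha=1$. For an equation of the second form, $u\to v$ and $w$ are two rows, the couplings are $(u,w;i)$, $(v,w;j)$, $(uv,w;l)$, and $\alpha$ is the index in the equation.

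A coupling $(A,B;i)$ has four new links $a,b,a',b'$ and the connectors
$$
A\to a\to a'\to e_i,\qquad B\to b\to b'\to e_* .
$$
It also has five new pairs. The origin of each is joined to the first links of the two paths listed below, and the last links are joined to its destination.
\begin{center}
\begin{tabular}{clll}
\toprule
Pair & First path & Second path & Group\\
\midrule
1 & $a$ & $b$ & $\T_\alpha$\\
2 & $A\to a$ & $B\to b$ & $\T_\alpha$\\
3 & $a\to a'$ & $b\to b'$ & free\\
4 & $a'$ & $b'$ & $\T_0$\\
5 & $a'\to e_i\to c_i$ & $b'\to e_*\to c_i$ & $\T_0$\\
\bottomrule
\end{tabular}
\end{center}
These pairs have no other paths. For pairs 1--4, trace a path backwards: each link encountered has at most one preceding link, and $A,B$ lie in distinct rows. For pair 5, the only links following $a'$ and $b'$ are $e_i$ and $e_*$. Neither of these is reachable from the other, and they are the only links preceding $c_i$. The core is acyclic and every group has at least three tests. We take its gated network.

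$(i)$ Take a Wardrop optimal cost vector, and let $k_0,\dots,k_\nu$ be the degrees from Proposition~\ref{gates}. When one of the pairs 1, 2, 4 alone has positive demand, both its paths are used. By Proposition~\ref{gates}$(ii)$, the costs $\ell_a,\ell_b,\ell_A,\ell_B$ are monomials of degree $k_\alpha$, and $\ell_{a'},\ell_{b'}$ are monomials of degree $k_0$. In particular, all links $u,v,w$ have monomial costs. So do all gates.

Put $F=\ell_{e_*}$. Proposition~\ref{single} gives a constant $M$ and real numbers $t_0,\dots,t_n,t_*$ such that
\begin{equation}\label{renew}
\ell_{e_i}(x)=F(\mathrm{e}^{t_i}x),\qquad\sum_{i=0}^mF(\mathrm{e}^{t_i}x)=F(\mathrm{e}^{t_*}x),\qquad F(x)\leq Mx^{k_0}.
\end{equation}
If $F$ were a monomial, its degree would be $k_0$, and by \eqref{par} all remaining costs would be monomials. So for a non-monomial cost vector, $F$ is not a monomial.

We next prove \eqref{couple} for each coupling. The test $[e_i,e_*;c_i]$ gives
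$$
\ell_{e_i}(px)=F(qx)=\lambda(x),\qquad\lambda+\ell_{c_i}\in\R x^{k_0},
$$
where $p+q=1$ and $q/p=\mathrm{e}^{t_i}$. Give the pairs 2, 3, 5 the demands $\delta_2\geq0$, $\delta_3\geq0$, $\delta_5>0$, and give all other pairs demand zero. An equilibrium for these demands is selective. Suppose that pair 5 sends $y>0$ along its first path. Since $\ell_{a'}\in\R x^{k_0}$, Proposition~\ref{gates}$(ii)$ shows that
$$
\lambda(sy/p)-\lambda(s\delta_5)\in\R s^{k_0}.
$$
As $\lambda$ is not a monomial, \eqref{tele} gives $y=p\delta_5$. In the same way, if the second path is used, then it carries $q\delta_5$. At least one path is used, so pair 5 always splits in the ratio $p:q$. The links $e_i$ and $e_*$ then have equal costs, and hence so do $a'$ and $b'$.

Taking $\delta_2=\delta_3=0$, we get $\ell_{a'}(px)=\ell_{b'}(qx)$ for all $x$. So for any $\delta_2,\delta_3$ the loads of $a',b'$ are in the ratio $p:q$, and pair 3 splits in this ratio. If $\delta_3>0$, both its paths are used, so $a$ and $b$ have equal costs. Taking $\delta_2=0$, we get $\ell_a(px)=\ell_b(qx)$ for all $x$. So for $\delta_2,\delta_3>0$, pair 2 also splits in the ratio $p:q$, and $\ell_A(p\delta_2)=\ell_B(q\delta_2)$. This is \eqref{couple}.

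Since $\ell_w$ is a monomial of degree $k_\alpha$, the three couplings of each equation in \eqref{forms} imply that equation. Hence the numbers $t_i$ and $k_\alpha$ solve $\Sigma$.

It remains to find $\tau$. Put $\sigma_i=t_*-t_i$ for $0\leq i\leq m$. These numbers are positive by \eqref{renew}, since $m\geq1$. The function $\psi(y)=\mathrm{e}^{-k_0y}F(\mathrm{e}^y)$ is continuous, positive, bounded, and nonconstant, and
$$
\psi(y)=\sum_{i=0}^m\mathrm{e}^{-k_0\sigma_i}\,\psi(y-\sigma_i).
$$
Let $W=\sum_i\mathrm{e}^{-k_0\sigma_i}$. Taking suprema gives $W\geq1$. By induction in steps of length $\min_i\sigma_i$, the function $\psi$ is then bounded below on $[0,\infty)$ by its minimum on $[-\max_i\sigma_i,0]$. Its lower limit at $+\infty$ is therefore positive and finite, and taking lower limits gives $W\leq1$. Thus $W=1$.

The Choquet--Deny theorem (see \cite{CD}) states that if a bounded continuous function on $\R$ equals its convolution with a probability measure, then every point of the support of the measure is a period of the function. So each $\sigma_i$ is a period of $\psi$. Since $\psi$ is continuous and nonconstant, its periods form a group $\tau\Z$ with $\tau>0$. Hence $t_i-t_0=\sigma_0-\sigma_i\in\tau\Z$.

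$(ii)$ Let $k_0=2$, $t_*=\frac12\log\sum_{i=0}^m\mathrm{e}^{2t_i}$, and
$$
F(x)=x^2\left(1+\varepsilon\sin\frac{2\pi\log x}{\tau}\right),\qquad F(0)=0.
$$
For small $\varepsilon>0$ we have $1\leq F''\leq3$ on $(0,\infty)$, so $F\in\C$. Since $t_0,\dots,t_m,t_*\in\tau\Z$, the middle identity in \eqref{renew} holds. Let $p_i+q_i=1$ and $q_i/p_i=\mathrm{e}^{t_i}$ for $i\in\{0,\dots,n,*\}$, and set
\begin{gather*}
\ell_{e_*}=F,\qquad\ell_{e_i}(x)=F(\mathrm{e}^{t_i}x),\\
\ell_{c_i}(x)=2x^2-F(q_ix),\qquad\ell_c(x)=2x^2-F(q_*x).
\end{gather*}
For each equation of $\Sigma$, set $\ell_w=x^{k_\alpha}$ and define $\ell_u,\ell_v$ by \eqref{couple} for its first two couplings. The equation gives \eqref{couple} for the third. In a coupling $(A,B;i)$ set
$$
\ell_a=(x/p_i)^{k_\alpha},\quad\ell_b=(x/q_i)^{k_\alpha},\quad\ell_{a'}=(x/p_i)^2,\quad\ell_{b'}=(x/q_i)^2 .
$$
All these costs lie in $\C$.

Every pair of the core has two paths and an associated index $i$, which is $*$ for $[R,e_*;c]$. Given selective demands, split each demand in the ratio $p_i:q_i$. In each coupling the loads of $a,b$ are then in this ratio, and so are the loads of $a',b'$. Every other link carries the flow of at most one test. Hence the two paths of each pair with positive demand have equal costs, and this remains true when the whole flow is multiplied by $s$. Differentiating in $s$ shows that their marginal costs are equal too. So the flow is both an equilibrium and optimal.

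Along each path of an active test in $\T_0$ the terms containing $F$ cancel, and the cost is proportional to $s^2$. For an active test in $\T_\alpha$ with $\alpha\geq1$, it is proportional to $s^{k_\alpha}$. Since equilibrium loads are unique, Proposition~\ref{gates} applies.
\end{proof}

\subsection{The Proof of Theorem \ref{thm1}}

Write each variable of $Q$ as a difference of two positive variables. Move the negative terms of the equation $Q=0$ to the other side, add $1$ to both sides, and introduce a variable for each intermediate sum and product. We obtain a finite system
\begin{equation}\label{rat}
Y_1=1,\qquad Y_l=Y_i+Y_j,\qquad Y_l=Y_iY_j
\end{equation}
in unknowns $Y_1,\dots,Y_m$, which has a solution in positive rationals if and only if $Q$ has a rational zero. We translate it into a system $\Sigma$ of the form \eqref{forms}, with $Y_i=t_i/t_1$. All auxiliary unknowns $t_i$ have indices greater than $m$.

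The equation $t_0=t_0+t_0$ gives $t_0=0$. The second form in \eqref{forms} with $j=0$ then expresses $t_l=E_{k_\alpha}(t_i)$, where
$$
E_k(t)=\frac1k\log\left(1+\mathrm{e}^{kt}\right).
$$
The range of $E_k$ is $(0,\infty)$. So with auxiliary unknowns we can impose exactly the conditions $t_1,\dots,t_m>0$. An addition in \eqref{rat} becomes $t_l=t_i+t_j$.

For a multiplication we use the case of equality in H\"older's inequality. Take three new degrees $k,k',k''$ and impose
\begin{equation}\label{holder}
E_k(y)+E_{k'}(y')=E_{k''}(y+y')\quad\text{for }(y,y')=(0,0),\ (t_i,t_1),\ (t_l,t_j).
\end{equation}
The first instance says that $1/k+1/k'=1/k''$. With $\theta=k''/k\in(0,1)$, the equation in \eqref{holder} then reads
$$
\theta E_1(ky)+(1-\theta)E_1(k'y')=E_1\left(\theta ky+(1-\theta)k'y'\right).
$$
Since $E_1$ is strictly convex, this holds if and only if $ky=k'y'$. Thus \eqref{holder} gives $t_i/t_1=k'/k=t_l/t_j$, which is $Y_l=Y_iY_j$. Conversely, suppose that $t_i/t_1=t_l/t_j$. Choose $k,k'\geq2$ with $k'/k=t_i/t_1$, and define $k''$ by $1/k''=1/k+1/k'$. Then $k''\geq1$ and \eqref{holder} holds.

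Therefore $(t_0,\dots,t_m)$ extends to a solution of $\Sigma$ if and only if $t_0=0$, the other $t_i$ are positive, and the ratios $t_i/t_1$ solve \eqref{rat}. Take the network of Proposition~\ref{coupling} for $\Sigma$.

$(i)\Rightarrow(ii)$. By Proposition~\ref{coupling}$(i)$, the system $\Sigma$ has a solution with $t_1,\dots,t_m\in\tau\Z$. The ratios $t_i/t_1$ are then positive rationals solving \eqref{rat}.

$(ii)\Rightarrow(i)$. Write a positive rational solution of \eqref{rat} as $Y_i=n_i/n_1$ with $n_i\in\N$. Let $n_0=0$ and $n_*=1+\max_in_i$. As $\tau$ runs from $0$ to $\infty$, the sum $\sum_{i=0}^m\mathrm{e}^{2\tau(n_i-n_*)}$ decreases from $m+1\geq2$ to $0$. Choose $\tau>0$ for which it equals $1$. The numbers $t_i=\tau n_i$ extend to a solution of $\Sigma$, and $\frac12\log\sum_{i=0}^m\mathrm{e}^{2t_i}=\tau n_*$. Proposition~\ref{coupling}$(ii)$ now gives a non-monomial Wardrop optimal cost vector. \qed

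\subsection{The Proof of Theorem \ref{thm2}}

The network will depend only on $S$ and $\rho$. The hypotheses on $\ell$ are invariant under dilation, so we may assume $p_0=1$. They also exclude monomials.

For $f\in\C$, let $\mu_f$ be the image of the nonnegative measure $x\,df'(x)$ under the map $x\mapsto\log_\rho x$. It is finite on every left half-line, and $\mu_{f+g}=\mu_f+\mu_g$. The formula $\int_0^xy\,df'(y)=xf'(x)-f(x)$ shows that $\mu_{Z^tf}$ is the translate of $\mu_f$ by $t$. Let $\bar\mu_f$ be the image of $\mu_f$ in $\R/\Z$. By \eqref{hyp}, the measure $\mu_\ell$ has finite mass $\kappa>0$, and the first Fourier coefficient of $\bar\mu_\ell$ is nonzero.

The functions $Z^t\ell$, $t\in\R$, are linearly independent. Indeed, the Fourier transform of $\mu_\ell$ does not vanish near $0$. So a relation $\sum_j\gamma_jZ^{t_j}\ell=0$ with distinct $t_j$ gives $\sum_j\gamma_j\mathrm{e}^{\mathrm{i}\omega t_j}=0$ for all small $\omega$, and all $\gamma_j$ vanish.

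Our basic equation, for $f,g,U\in\C$, is
\begin{equation}\label{basic}
U+g=f+ZU .
\end{equation}
With auxiliary unknowns, it has the form allowed in Proposition~\ref{equations}. It determines $U$, since iteration gives $U=\sum_{j\geq0}Z^j(f-g)$. If $\mu_f$ and $\mu_g$ are finite, it also implies
\begin{equation}\label{dom}
\bar\mu_f\geq\bar\mu_g .
\end{equation}
To see this, let $J\subseteq[0,1)$ be a Borel set. By \eqref{basic},
$$
\mu_U(J+j)-\mu_U(J+j-1)=(\mu_f-\mu_g)(J+j),\qquad j\in\Z .
$$
Since $\mu_U(J+j)\to0$ as $j\to-\infty$, summation gives $\sum_{j\leq N}(\mu_f-\mu_g)(J+j)=\mu_U(J+N)\geq0$. Letting $N\to\infty$ proves \eqref{dom}.

Let $\mathcal{P}$ be the set of polynomials in $Z$ with nonnegative integer coefficients and positive constant term. It is closed under sums and products, and it contains $[t]=1+Z+\dots+Z^{t-1}$ for $t\in\N$. For $P\in\mathcal{P}$, the function $P\ell$ lies in $\C$, and $\mu_{P\ell}$ has mass $P(1)\kappa$. We use \eqref{basic} in three ways.

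\textit{Integers.} The equation $U+Z^t\ell=\ell+ZU$ has a solution $U\in\C$ if and only if $t\in\N$. Indeed, by \eqref{dom} the measure $\bar\mu_\ell$ dominates its rotation by $t$. The two have the same mass, so they are equal. Comparing their first Fourier coefficients gives $t\in\Z$. Moreover, $\ell-Z^t\ell=U-ZU$ is positive for $x>0$, so $t>0$. Conversely, for $t\in\N$ the solution is $U=[t]\ell$.

\textit{Multiplication.} Let $g=Z^t\ell$ with $t\in\N$, and let $f=P\ell$ with $P\in\mathcal{P}$. The system
$$
h\sim f,\qquad g+h\sim\ell+f,\qquad U+h=f+ZU
$$
has the unique solution $h=Z^tf$, $U=[t]P\ell$. This is clearly a solution. In any solution $h=Z^{t'}f$ for some $t'$, and linear independence gives $Z^t+Z^{t'}P=Z^{t''}(1+P)$ as formal sums, for some $t''$. The lowest power on the right has coefficient $1+P(0)$. If $t'\neq t$, the lowest power on the left has coefficient $1$ or $P(0)$. Hence $t'=t$, and $U$ is then determined.

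\textit{Equality.} Let $P_+,P_-\in\mathcal{P}$. The system
$$
h_\pm\sim P_\mp\ell,\qquad U_\pm+h_\pm=P_\pm\ell+ZU_\pm,
$$
taken with both choices of sign, is solvable in $\C$ if and only if $P_+(1)=P_-(1)$. Necessity follows by comparing masses in \eqref{dom}. For sufficiency, take an integer $N$ larger than both degrees and put $h_\pm=Z^NP_\mp\ell$. The quotient $(P_\pm-Z^NP_\mp)/(1-Z)$ is a polynomial whose coefficients are the partial sums of those of the numerator. It therefore lies in $\mathcal{P}$, and applying it to $\ell$ gives $U_\pm$.

By the theorem of Matiyasevich, Robinson, Davis, and Putnam (see \cite{Mat}), there are nonzero polynomials $Q_+,Q_-$ with nonnegative integer coefficients such that $(t_1,\dots,t_m)\in\N^m$ lies in $S$ if and only if
\begin{equation}\label{mrdp}
Q_+(t_1,\dots,t_n)=Q_-(t_1,\dots,t_n)
\end{equation}
for some $t_{m+1},\dots,t_n\in\N$.

We form a system $\Sigma$ in which the unknown $f_0$ stands for $\ell$. For $1\leq j\leq n$, impose $f_j\sim f_0$ and the equation for integers. When $f_0=\ell$, this says that $f_j=Z^{t_j}\ell$ with $t_j\in\N$. Starting from $\ell$, repeated sums and multiplications produce unknowns equal to $P_\pm\ell$, where
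$$
P_\pm=Q_\pm([t_1],\dots,[t_n])\in\mathcal{P}.
$$
Finally, impose the system for equality. Since $[t]$ has the value $t$ at $Z=1$, the condition $P_+(1)=P_-(1)$ is exactly \eqref{mrdp}.

Thus $f_0=\ell$ and $f_j(x)=\ell(x/p_j)$ for $1\leq j\leq m$ extend to a solution of $\Sigma$ if and only if $(\log_\rho p_1,\dots,\log_\rho p_m)\in S$. In that case, the solution exhibited above consists of finite sums of dilates of $\ell$, whose derivatives are Lipschitz and vanish at $0$. The network of Proposition~\ref{equations} for $\Sigma$ therefore makes $(i)$ and $(ii)$ equivalent. The last assertion follows by taking a recursively enumerable set $S\subseteq\N$ that is not recursive. \qed

\section{Conclusion}

On a parallel network, the costs that keep the price of anarchy, or of cognition, equal to $1$ at every demand form the family $\ell(x/p_k)$. We have shown that copies of this family, sharing links and separated by gates, can encode Diophantine equations. Hence, for multicommodity networks with connectors, no algorithm decides whether two given costs belong to a solution of Dafermos's problem at all demands. By \cite{OAI,BB}, no algorithm decides whether a non-monomial solution exists either. Listing the links of each path as a strategy gives the same conclusions for nonatomic congestion games, where connectors are no longer needed.

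Our constructions use many pairs and require exact optimality. We do not know the least number of pairs for which these problems are undecidable, or whether connectors can be avoided when all paths are allowed. In Theorem~\ref{thm1}, monomials on different links may have different degrees. It remains open whether one can decide if all solutions on a given network are monomials of one common degree.

\end{document}
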